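\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\dist}{dist}

\title{Sufficient Dimension Reduction via $\alpha$-Distance Covariance at Low Noise: a Robustness Threshold and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lowering the exponent $\alpha$ in distance covariance has been proposed as a way to make sufficient dimension reduction robust. We study its effect when the response is an unknown Lipschitz function of $d$ indices, the noise level $\sigma$ is small, and a small fraction $\eps$ of the sampling distribution is contaminated. The relevant and irrelevant parts of the clean predictor are assumed independent. The predictors, including contaminated ones, are assumed sub-Gaussian with a bounded conditional index density.

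For $d=1$, $\sigma=0$, bounded responses and $0<\alpha\le1/2$, the maximizer has asymptotic bias $O\{(\eps\log(1/\eps))^{1/(2\alpha)}\}$. In a normal example the bias has exact order $\eps^{1/(2\alpha)}$ for $\alpha<1/2$ and $\eps$ for $\alpha>1/2$.

For every fixed $d$, we determine the minimax error in $(n,p,\sigma,\eps)$ up to logarithmic factors, when $n/p$ exceeds a power of $\log n$. From a start of small constant error, it is attained by $O(\log n)$ projected gradient steps on the regularized criterion with the negative exponent $\alpha=-d$. Without noise the rate is $p/n^2$ for one index and $\sqrt p/n$ for two, even when a fixed small fraction of the responses is arbitrary.
\end{abstract}

\section{Introduction}

Given a response $Y$ and a predictor $X\in\R^p$, sufficient dimension reduction (SDR) looks for a $p\times d$ matrix $\beta$ with
\[
Y\indep X\mid\beta^TX .
\]
Sheng and Yin \cite{SY13,SY16} estimate $\beta$ by maximizing distance covariance (dCov), which avoids fitting a link function. Huang, Yu and Zhang \cite{HYZ} raise the distances to a power $\alpha<1$ and report better performance under response outliers. Their theory concerns uncontaminated data and does not distinguish between values of $\alpha$. This leaves two questions: how much does a small exponent help, and how far is the result from the best possible?

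Leyder, Raymaekers and Rousseeuw \cite{LRR} study the value of $\alpha$-dCov. They show that its influence function is bounded for $\alpha\le1$ and that its breakdown point is zero. Uniform concentration bounds for dCov appear in \cite{NH}, and the limit $\alpha\to0$ of related energy statistics is treated in \cite{HJ}. These results do not describe how the error of the maximizer depends on the noise level.

Among other methods, iterative local smoothing achieves root-$n$ accuracy for smooth links, fixed $p$ and small $d$ \cite{HJPS,DJS}. Fine slicing of the response can exploit low noise \cite{KLV}, and noiseless polynomial links can be learned to arbitrary accuracy \cite{CM}. These works assume clean data. Under adversarial labels, \cite{DIKR} bounds the prediction error in Gaussian multi-index models. For a class of Gaussian single-index models, \cite{DCB} obtains error $O(\sigma\sqrt\eps)$ against a stronger adversary than ours. We know of no earlier determination of the minimax error for an unknown Lipschitz link jointly in the dimension, the noise level and the contamination.

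We prove three results under the assumptions of Section~\ref{sec:model}. First, for one index and $\alpha<1/2$, the estimator of \cite{HYZ} has bias $o(\eps)$ in the noiseless model, and on clean noiseless data it converges faster than $n^{-1/2}$ (Theorem~\ref{thm:max}). The threshold $1/2$ for the bias is sharp (Proposition~\ref{prop:sharp}). Second, for any $d$, a gradient algorithm with $\alpha=-d$ and a shrinking regularization attains the rate \eqref{eq:rate} from a good start (Theorem~\ref{thm:alg}). Third, that rate is minimax up to logarithms (Theorem~\ref{thm:minimax}).

Section 2 gives the algorithm, Section 3 the upper bounds and Section 4 the minimax theorem. Section 5 discusses limitations.

\subsection{Generalized distance covariance}

For $\alpha<2$, $\alpha\ne0$, and $h\ge0$, with $h>0$ when $\alpha<0$, put
\[
a(v)=\alpha^{-1}(|v|^2+h^2)^{\alpha/2}.
\]
Let $(B_{ij})$ be the doubly centered version of the matrix $(a(Y_i-Y_j))$: subtract the row and column means and add the grand mean. For $\Theta\in\R^{p\times d}$ define
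\[
F_n(\Theta)=\frac1{n^2}\sum_{i,j=1}^n a\{\Theta^T(X_i-X_j)\}B_{ij}.
\]
When $h=0$, this is $\alpha^{-2}$ times the squared sample $\alpha$-dCov \cite{SRB,SR}. The estimator of \cite{HYZ} maximizes it subject to $\Theta^T\hat\Sigma\Theta=I_d$, where $\hat\Sigma$ is the sample covariance of $X$. The quantity $h^2$ is their regularization parameter $\eta$, which we also apply to the response. For $\alpha<0$, $F_n$ is a Hilbert--Schmidt independence criterion \cite{GBSS} with inverse multiquadric kernels.

\subsection{Central space estimation at low noise}\label{sec:model}

Fix $d$ and a constant $K\ge2$. The clean pair $(X^*,Y^*)$ has $\E X^*=0$ and $\mathrm{Cov}(X^*)=I_p$, with $p>d$. The maximizer and the algorithm are affine equivariant, so for them this is only a choice of coordinates. Let $\beta^T\beta=I_d$, $Q=I-\beta\beta^T$, $U=\beta^TX^*$ and $W=QX^*$. We observe $n$ independent copies of $(X,Y)$ and assume the following.

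\begin{itemize}
\item[(A1)] $W\indep(U,Y^*)$.
\item[(A2)] There is a $K$-Lipschitz $g:\R^d\to\R$ such that, for every direction in $\R^d$, some segment in that direction has two properties. The values of $g$ at its endpoints lie in $[-K,K]$ and differ by at least $1/K$. For $u$ within $1/K$ of it, the density of $U$ is at least $1/K$ and
\[
P\{|Y^*-g(u)|\le\sigma\mid U=u\}\ge1/K .
\]
\item[(A3)] Under some coupling, $P\{(X,Y)\ne(X^*,Y^*)\}\le\eps$. For both $Z=X$ and $Z=X^*$, we have $\E\exp\{(e^TZ)^2/K^2\}\le2$ for all unit $e$, and the conditional density of $\beta^TZ$ given $QZ$ is at most $K$.
\end{itemize}

Condition (A1) is the SDR model together with the independence assumption of \cite{SY13,HYZ}. Condition (A2) holds, for some $K$, if $X^*$ is normal and $Y^*=g(U)+\sigma N$, where $g$ is Lipschitz and is not constant along any direction, and $N$ is an independent normal or Cauchy error. In (A3), the choice of outliers and their responses may depend on the observation in any way. If only responses are altered, as in the simulations of \cite{HYZ}, the outliers are unrestricted.

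The loss $\dist(\Theta,\beta)$ is the sine of the largest principal angle between the column spaces. Write
\[
\ell=\log n,\qquad \zeta=\eps+\sqrt{p/n},\qquad \kappa=\sqrt p/n,\qquad \bar\eps=\eps\log(e/\eps),
\]
with $\bar\eps=0$ when $\eps=0$. The rate is
\begin{equation}\label{eq:rate}
\mathcal R=\sigma\zeta+\rho,\qquad
\rho=\begin{cases}\sqrt\sigma\,\kappa+\kappa^2,&d=1,\\ \zeta^{1-2/d}\kappa^{2/d},&d\ge2.\end{cases}
\end{equation}
The term $\sigma\zeta$ is unavoidable even when $g$ is known. The term $\rho$ is the price of not knowing $g$, and it is governed by pairs of observations with nearly equal indices.

Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $d$ unless stated otherwise, and they may change from line to line. We assume that $n$ exceeds such a constant. Matrix norms are operator norms, and primes on random variables denote independent copies.

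\section{Algorithm}

Algorithm~\ref{alg} is projected gradient ascent on the Stiefel manifold, as in \cite{HYZ}, written in the original coordinates. We change three things: the exponent is $-d$, the regularization decreases geometrically, and each step uses fresh data. Shrinking a bandwidth as the estimate improves is an idea from \cite{HJPS}, and geometrically decreasing steps go back at least to \cite{Goffin}.

\begin{algorithm}[ht]
\caption{Gradient ascent with $\alpha=-d$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the sample, a constant $\tau\in(0,1)$ and a final scale $h_*$.
\STATE Put $h_t=\min\{\tau,ne^{-\tau^2t}\}$ and $T=\min\{t:h_t<h_*\}$. Form batches $0,\dots,T$, each of size $m=\lfloor n/(T+1)\rfloor$.
\STATE From batch $0$, compute $\hat\Sigma$ and a start $\Theta_0$ with $\Theta_0^T\hat\Sigma\Theta_0=I_d$.
\FOR{$t=0,\dots,T-1$}
\STATE Form $F_m$ from batch $t+1$ with $\alpha=-d$ and $h=h_t$, and set
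\[
\tilde\Theta=\Theta_t+\tau h_t^{d+2}(\hat\Sigma^{-1}-\Theta_t\Theta_t^T)\nabla F_m(\Theta_t),\qquad
\Theta_{t+1}=\tilde\Theta(\tilde\Theta^T\hat\Sigma\tilde\Theta)^{-1/2}.
\]
\ENDFOR
\STATE \textbf{Output:} $\Theta_T$.
\end{algorithmic}
\end{algorithm}

With $L$ a sufficiently large fixed power of $\ell$, we take
\begin{equation}\label{eq:hstar}
h_*=(L\kappa)^{2/d}\quad(d\le2),\qquad h_*=(L\kappa/\zeta)^{2/d}\quad(d\ge3).
\end{equation}
Then $T=O(\log n)$, and the cost apart from the start is $O(n^2+np^2)$. The algorithm uses neither $g$ nor $\sigma$. For $d\le2$ it does not use $\eps$ either.

\section{Consistency Theory}

We treat two cases together:
\begin{itemize}
\item[(I)] $d=1$, $1/\ell\le\alpha\le1/2$, $h=0$ and $|Y|,|Y^*|\le M$;
\item[(II)] $\alpha=-d$ and $0<h\le1$.
\end{itemize}
The response kernel is bounded in absolute value by $\bar a=(2M)^\alpha/\alpha$ in case (I) and by $\bar a=h^{-d}$ in case (II). Let $B^*(y,y')$ be $a(y-y')$ doubly centered under the law of $Y^*$, and put
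\[
F^*(\Theta)=\E\big[a\{\Theta^T(X^*-X^{*\prime})\}B^*(Y^*,Y^{*\prime})\big].
\]

\subsection{Curvature and fluctuation of the criterion}

Write $\Theta=\beta A+\Omega$ with $\Omega=Q\Theta$, and let $V=A^TU$. By (A1),
\begin{equation}\label{eq:shift}
F^*(\beta A)-F^*(\beta A+\Omega)=\E\,\Psi\{\Omega^T(W-W')\},
\end{equation}
where
\[
\Psi(z)=\E\big[\{a(V-V')-a(V-V'+z)\}B^*(Y^*,Y^{*\prime})\big].
\]
The first lemma shows how the exponent $d+2\alpha$ enters. In case (I) with $\sigma=0$, it gives a loss of at least $c|z|^{1+2\alpha}$ for small $z$. This is sharper than a quadratic when $\alpha<1/2$.

\begin{lemma}\label{lem:curv}
Let the singular values of $A$ lie in $[1/2,2]$. Then $\Psi\ge0$, and there is a constant $r_0\in(0,1)$ such that, for all $z$ and all $r>0$ with $\max(h,\sigma)\le r\le r_0$,
\[
\Psi(z)\ge c\,r^{d+2\alpha}\min(1,|z|^2/r^2).
\]
\end{lemma}

\begin{proof}
The pair $(V,Y^*)$ satisfies (A2) with a larger constant, and we again call its link $g$. Integrating the gamma representation of $(x+h^2)^{\alpha/2-1}$ over $0\le x\le|v|^2$ gives
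\[
a(v)-a(0)=\int_0^\infty(1-e^{-|v|^2/(4s^2)})\,\mu(ds),\qquad
\mu(ds)=\frac{2^\alpha e^{-h^2/(4s^2)}s^{\alpha-1}}{\Gamma(1-\alpha/2)}\,ds .
\]
Let $\varphi_s$ be the $N(0,s^2I_d)$ density. For $t>0$ and $b\in\R$, let $\psi(y)=e^{-(y-b)^2/(2t^2)}$. Then
\[
e^{-|v|^2/(4s^2)}=(4\pi s^2)^{d/2}(\varphi_s*\varphi_s)(v),\qquad
e^{-(y-y')^2/(4t^2)}=\frac1{\sqrt\pi\,t}\int\psi(y)\psi(y')\,db .
\]
Define $f=f_+-f_-$ by
\[
f_+(x)=\E\{\varphi_s(x-V)\psi(Y^*)\},\qquad f_-(x)=\E\varphi_s(x-V)\,\E\psi(Y^*).
\]
Inserting these formulas for both kernels and using Fubini's theorem,
\[
\Psi(z)=\iint\frac{(4\pi s^2)^{d/2}}{2\sqrt\pi\,t}\,N(z)^2\,\mu(ds)\mu(dt),\qquad
N(z)^2=\iint|f(x)-f(x+z)|^2\,dx\,db .
\]
Hence $\Psi\ge0$. We have $\mu([r,2r])\ge cr^\alpha$, and $N(jz)\le jN(z)$ for integers $j\ge1$. It therefore suffices to prove $N(z)^2\ge cr$ when $s,t\in[r,2r]$ and $|z|\ge r$.

Take the segment of (A2) parallel to $z$. Consider pairs $(\mathcal L,b)$, where $\mathcal L$ is a line parallel to $z$ within a small constant distance of the segment. For $d=1$ there is only one line. By the intermediate value theorem, for a set of pairs of measure at least $c$, there is $x_0\in\mathcal L$ near the segment with $g(x_0)=b$. Given $V=v$ with $|v-x_0|\le r$, we have $|Y^*-b|\le Cr$ with probability at least $c$. Thus $f_+\ge c_1$ on the interval $I\subset\mathcal L$ of length $r$ centered at $x_0$.

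Next,
\[
\iint f_+\,dx\,db=\int\E\psi(Y^*)\,db=\sqrt{2\pi}\,t .
\]
By Markov's inequality, at least half of these pairs satisfy $\int_{\mathcal L}f_+\le Cr$ and $\E\psi(Y^*)\le Cr$. Since $V$ has a bounded density, the second bound gives $f_-\le c_1/4$ if $r_0$ is small. The translates $I+jz$ do not overlap, so the first bound gives some $1\le j\le C$ with $\int_{I+jz}f_+\le c_1r/4$. Therefore
\[
\int_I\{f(x)-f(x+jz)\}\,dx\ge c_1r/2 .
\]
The Cauchy--Schwarz and triangle inequalities give $\int_{\mathcal L}|f(x)-f(x+z)|^2dx\ge c_1^2r/(4j^2)$. Integrating over the pairs finishes the proof.
\end{proof}

For a symmetric kernel $H$ with $H(x,x)=0$, write
\[
S_n(H)=n^{-2}\sum_{i,j}H(X_i,X_j)B_{ij},\qquad S^*(H)=\E\{H(X^*,X^{*\prime})B^*(Y^*,Y^{*\prime})\}.
\]
Call $\Theta$ \emph{regular} if $\|\Theta\|\le2$ and the singular values of $\beta^T\Theta$ are at least $1/2$.

\begin{lemma}\label{lem:fluct}
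Let $p\le n$, let $\Theta$ be fixed and regular, and let $\kappa^{2/d}\le\delta\le2$. In case (I) put $\lambda=1/\alpha$. In case (II) assume $\delta=h$ and put $\lambda=1/h$. Let $\mathcal H$ be a fixed set of at most $\exp(p\ell^3)$ such kernels. Suppose each satisfies, for some unit vector $e=e_H$,
\[
|H(x,x')|\le(1+|e^Tx|+|e^Tx'|)\,k\{\Theta^T(x-x')\},\qquad k(v)=(|v|+\delta)^{\alpha-1}.
\]
Then $|S^*(H)|\le C\bar a\lambda$, and with probability at least $1-n^{-10}$,
\[
\max_{H\in\mathcal H}|S_n(H)-S^*(H)|\le\bar a\Big\{\lambda\big(C\bar\eps+\ell^C\sqrt{p/n}\big)+\ell^C\kappa\,\delta^{\alpha-1+d/2}\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: contamination.} We have $\int_{|v|\le1}k\le C\lambda$, and $k\le1$ outside the unit ball. When $|\Theta^T(x-X')|\le1$, regularity gives
\[
|e^TX'|\le|e^TQX'|+C(1+|\Theta^Tx|+|\Theta^TQX'|).
\]
Condition on $QX'$ and use the density bound in (A3) to get
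\begin{equation}\label{eq:row}
\E|H(x,X')|\le C\lambda(1+|e^Tx|+|\Theta^Tx|).
\end{equation}
The same holds for $X^{*\prime}$, which proves $|S^*(H)|\le C\bar a\lambda$.

By \eqref{eq:row} and sub-Gaussianity, an event of probability $q$ concerning one observation contributes at most $C\lambda q\log(e/q)$ to $\E|H|$. Also, changing the law used for centering changes the centered response kernel by at most $C\bar a\eps$. So the analogue $S(H)$ of $S^*(H)$ for the observed law satisfies $|S(H)-S^*(H)|\le C\bar a\lambda\bar\eps$.

\emph{Step 2: close pairs.} Add an independent second sample, indexed by $n+1,\dots,2n$, and put $V_i=\Theta^TX_i$. Let
\[
N_i(s)=\#\{j\ne i:|V_i-V_j|\le s\},\qquad R_i=\sum_{j\ne i}k(V_i-V_j).
\]
With probability at least $1-n^{-20}$, for all scales $s=\delta,2\delta,4\delta,\dots$ up to $2$,
\[
\max_iN_i(s)\le C(ns^d+\ell),\qquad \sum_iN_i(s)\le C\ell^2n^2s^d .
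\]
The first inequality is a binomial tail bound, and it implies the second when $ns^d\ge1$. Otherwise, reveal the points in order. Each falls within $s$ of an earlier point with conditional probability at most $Cns^d$, so at most $C(n^2s^d+\ell)$ points do so. Each has at most $C\ell$ neighbors, and $n^2s^d\ge p\ge1$. This gives the second inequality.

Consequently $\{\sum_iN_i(s)^2\}^{1/2}\le\ell^C(n^{3/2}s^d+ns^{d/2})$. Now $R_i\le2n+C\sum_ss^{\alpha-1}N_i(s)$. In both cases $\sum_ss^{\alpha-1+d}\le C\lambda$ and $\alpha-1+d/2\le0$. Hence the vector $R=(R_i)$ satisfies
\begin{equation}\label{eq:R}
\max_iR_i\le C(\lambda n+\ell\delta^{\alpha-1}),\qquad |R|\le\bar R:=\ell^C(\lambda n^{3/2}+n\delta^{\alpha-1+d/2}).
\end{equation}

\emph{Step 3: truncation.} A net of the sphere and a union bound \cite{Vershynin} show that, with probability at least $1-n^{-20}$,
\[
\sum_{i\in J}(e^TX_i)^2\le C_0(p+|J|\ell)\quad\text{for all unit $e$ and all index sets $J$.}
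\]
Take $C_0$ large, and call $x$ large if $(e^Tx)^2>2C_0\ell$. Applying the display to the set $J$ of large observations gives $|J|\ell\le p$, and then $\sum_{i\in J}|e^TX_i|\le Cp$.

Let $\tilde H=H$ when neither argument is large, and $\tilde H=0$ otherwise. Charging each deleted pair to its member with the larger $|e^TX_i|$,
\[
|S_n(H)-S_n(\tilde H)|\le C\bar a\,pn^{-2}\max_iR_i .
\]
This is within the claimed bound, by \eqref{eq:R} and $\kappa\le\delta^{d/2}$. Step 1 gives $|S(H)-S(\tilde H)|\le C\bar a\lambda/n$. Given the first two observations, the mean of $B_{12}$ is within $C\bar a/n$ of the population-centered kernel. Thus also $|\E S_n(\tilde H)-S(\tilde H)|\le C\bar a\lambda/n$.

\emph{Step 4: symmetrization.} Let $D_H$ be the difference between the values of $S_n(\tilde H)$ on the two samples. Condition on the $2n$ observations, and swap observations $i$ and $n+i$ independently with probability $1/2$. The conditional mean of $D_H$ is zero. One swap changes $D_H$ by at most
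\[
C\bar a\sqrt\ell\,n^{-2}\Big(R_i+R_{n+i}+n^{-1}\sum_jR_j\Big),
\]
where the last term accounts for the centering. By the bounded differences inequality, $D_H$ is conditionally sub-Gaussian with scale $C\bar a\sqrt\ell\,n^{-2}|R|$.

Put $u=C\bar a\ell^2\sqrt p\,n^{-2}\bar R$. A union bound gives $P(\max_H|D_H|>u)\le2n^{-20}$. Since always $R_i\le2n^5$, we also have $2\,\mathrm{Var}\,S_n(\tilde H)=\E D_H^2\le u^2$. Applying Chebyshev's inequality to the second sample,
\[
P\big\{\max_H|S_n(\tilde H)-\E S_n(\tilde H)|>2u\big\}\le2P\big(\max_H|D_H|>u\big)\le4n^{-20}.
\]
The quantity $u$ is within the claimed bound.
\end{proof}

We also use the sub-Gaussian covariance bound \cite{Vershynin}. By (A3), $\|\mathrm{Cov}(X)-I\|\le C\bar\eps$. So for $p\le n$, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:cov}
\|\hat\Sigma-I\|\le C\{\bar\eps+\sqrt{(p+\ell)/n}\}.
\end{equation}

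\subsection{The maximizer for a single index}

\begin{theorem}\label{thm:max}
Assume (A1)--(A3) with $d=1$ and $\sigma\le r_0$. Let $1/\ell\le\alpha\le1/2$ and $M\ge K$, and put
\[
\xi=CM^\alpha\big(\alpha^{-3}\bar\eps+\ell^C\sqrt{p/n}\big),\qquad \omega=M^\alpha\ell^C\kappa .
\]
With probability at least $1-n^{-5}-nP(|Y|>M)$, every maximizer $\hat\beta$ of the sample $\alpha$-dCov subject to $\hat\beta^T\hat\Sigma\hat\beta=1$ satisfies
\[
\dist(\hat\beta,\beta)\le\xi\sigma^{1-2\alpha}+\xi^{1/(2\alpha)}+(\omega\sigma^{1-2\alpha})^{2/(3-2\alpha)}+\omega^{2/(1+2\alpha)} .
\]
\end{theorem}

\begin{proof}
Clip $Y$, $Y^*$ and $g$ at $\pm M$. This preserves the assumptions and changes the sample with probability at most $nP(|Y|>M)$. We are now in case (I). We may assume that $\xi$ is below a small constant, since otherwise the claim is trivial after enlarging $C$.

For real $v$ and $y$,
\[
|a(v+y)-a(v)|\le\alpha^{-1}\min(|y|^\alpha,|y||v|^{\alpha-1}).
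\]
Hence, for $|w|\le\delta$, Lemma~\ref{lem:fluct} with $\Theta=\beta$ applies to the kernel
\[
\frac{\alpha}{2\delta}\big[a\{(\beta+w)^T(x-x')\}-a\{\beta^T(x-x')\}\big].
\]
Let $w$ range over a net of mesh $n^{-4/\alpha}$, which has at most $\exp(5p\ell^2)$ points. By H\"older continuity of $a$ and \eqref{eq:cov}, passing to the net changes $F_n$ and $F^*$ by at most $C\bar a\alpha^{-1}n^{-4}$. A union bound over dyadic $\delta$ gives, for all $|w|\le2$,
\begin{equation}\label{eq:incr}
|(F_n-F^*)(\beta+w)-(F_n-F^*)(\beta)|\le\xi\delta+\omega\delta^{1/2+\alpha},\qquad\delta=\max(|w|,\kappa^2).
\end{equation}

For $w\perp\beta$, the Paley--Zygmund inequality gives $P\{|w^T(W-W')|\ge|w|\}\ge c$. So \eqref{eq:shift} and Lemma~\ref{lem:curv} imply
\begin{equation}\label{eq:gap}
F^*(\beta)-F^*(\beta+w)\ge c\,r^{1+2\alpha}\min(1,|w|^2/r^2),\qqu\sigma\le r\le r_0,\ r>0 .
\end{equation}

The direction of $\hat\beta$ maximizes $F_n(\theta)/(\theta^T\hat\Sigma\theta)^{\alpha/2}$, and $0\le F_n(\beta)\le CM^\alpha\alpha^{-2}$. Let $\theta$ be the unit vector in this direction with $t=\beta^T\theta\ge0$. By \eqref{eq:cov} and \eqref{eq:incr},
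\[
F^*(\beta)-F^*(\theta)\le C\xi .
\]
If $t>0$, write $\theta=t(\beta+w)$ with $w\perp\beta$. Then $F^*(\theta)=t^\alpha F^*(\beta+w)\le F^*(\beta+w)$. If $|w|\ge r_0$, \eqref{eq:gap} with $r=r_0$ gives $F^*(\beta)-F^*(\theta)\ge c$. The same holds for $t=0$ by continuity. Since $\xi$ is small, we must have $t>0$ and $|w|<r_0$.

Now $(\beta+w)^T\hat\Sigma(\beta+w)\ge\beta^T\hat\Sigma\beta-2|w|\,\|\hat\Sigma-I\|$, so optimality gives
\[
F_n(\beta+w)-F_n(\beta)\ge-C\xi|w| .
\]
If $|w|\le\kappa^2$, the claim holds. Otherwise put $\delta=|w|$, and combine \eqref{eq:incr} with \eqref{eq:gap} at $r=\max(\delta,\sigma)$. After enlarging $\xi$ and $\omega$ by a constant factor,
\[
\delta^2\max(\delta,\sigma)^{2\alpha-1}\le\max(\xi\delta,\omega\delta^{1/2+\alpha}).
\]
The four ways of resolving the two maxima give the four terms of the bound, and $\dist(\hat\beta,\beta)\le\delta$.
\end{proof}

Outliers of size $M$ enter only through $M^\alpha$. Replacing $Y$ by $\arctan Y$ removes this factor, since it preserves (A1)--(A3) with a larger $K$. For bounded responses the theorem has three consequences.
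\begin{itemize}
\item For fixed $p$ and $\alpha$, and $\sigma=0$, the error as $n\to\infty$ is $O(\bar\eps^{1/(2\alpha)})$.
\item If also $\eps=0$, the error is at most $n^{-\min\{1/(4\alpha),\,2/(1+2\alpha)\}}$ up to logarithms.
\item For $\alpha=1/\ell$, $M\le n$ and $\zeta\le\ell^{-C}$, the error is at most $\ell^C\{\sigma\zeta+(\sigma\kappa)^{2/3}+\kappa^2\}$. This is $\mathcal R$ up to logarithms unless $p/n^2<\sigma<(np)^{-1/2}$.
\end{itemize}

The next result shows that the exponent of $\eps$ cannot be improved.

\begin{proposition}\label{prop:sharp}
Let $X\sim N(0,I_2)$. Independently of $X$, let $Y$ be its first coordinate with probability $1-\eps$ and its second with probability $\eps$. Fix $\alpha\in(0,2)$. As $\eps\to0$, every unit vector maximizing the population $\alpha$-dCov makes an angle with the first axis of exact order
\[
\eps^{1/(2\alpha)}\quad(\alpha<1/2),\qquad \eps/\log(1/\eps)\quad(\alpha=1/2),\qquad \eps\quad(\alpha>1/2).
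\]
\end{proposition}

\begin{proof}
Constants here depend on $\alpha$. Put $T_x(u,v)=e^{-(u^2+v^2)/2}(e^{-xuv}-1)$. By the characteristic function formula for dCov \cite{SR}, the criterion at $(\cos t,\sin t)$, $|t|\le\pi/2$, is proportional to
\[
G(t)=\|(1-\eps)T_{\cos t}+\eps T_{\sin t}\|^2,
\]
with the norm of $L^2(|uv|^{-1-\alpha}du\,dv)$. Expanding the exponentials gives $\langle T_x,T_y\rangle=\sum_{j,k\ge1}c_{jk}x^jy^k$. Here $c_{jk}=\Gamma\{(j+k-\alpha)/2\}^2/(j!\,k!)$ when $j+k$ is even, and $c_{jk}=0$ otherwise. By Stirling's formula,
\[
\sum_{j+k=2m}c_{jk}=\frac{(4^m-2)\Gamma(m-\alpha/2)^2}{(2m)!}\asymp m^{-3/2-\alpha}.
\]
The same estimate justifies the termwise integration. Hence
\[
D(t):=\|T_1\|^2-\|T_{\cos t}\|^2\asymp\sum_{m\ge1}m^{-3/2-\alpha}\min(1,mt^2).
\]
This has order $|t|^{1+2\alpha}$, $t^2\log(3/|t|)$ and $t^2$ in the three cases.

The remainder $G(t)-G(0)+(1-\eps)^2D(t)$ is at most $C\eps|t|$. It is at least $c\eps t$ for $0\le t\le1$, because all $c_{jk}\ge0$ and $c_{11}>0$. Let $t_*$ be the stated order. A maximizer satisfies $D(t)\le C\eps|t|$, so $|t|\le Ct_*$. Evaluating $G$ at a small multiple of $t_*$ gives $\max G-G(0)\ge c\eps t_*$, so $|t|\ge ct_*$.
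\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:alg}
For every $K$ and $d$ there are $\tau,c>0$ and a power $L$ of $\ell$ with the following property. Assume (A1)--(A3), $\sigma\le c$, $\eps\le c$ and $n\ge Lp$. Run Algorithm~\ref{alg} with \eqref{eq:hstar}. Outside an event of probability $n^{-5}$, if $\dist(\Theta_0,\beta)\le\tau^2/2$, then
\[
\dist(\Theta_T,\beta)\le C\sigma\bar\eps+\ell^C\big(\sigma\sqrt{p/n}+\rho\big).
\]
In particular, the error is at most $\mathcal R$ times a power of $\ell$.
\end{theorem}

\begin{proof}
\emph{One step.} Condition on the earlier batches. Suppose that $\Theta=\Theta_t$ is regular, and write $h=h_t$ and $x_t=\|Q\Theta_t\|$. Put
\[
G=h^{d+1}\nabla F_m(\Theta),\qquad G^*=h^{d+1}\nabla F^*(\Theta).
\]
We have $|\nabla a(v)|\le C(|v|+h)^{-d-1}$, and \eqref{eq:hstar} ensures $h^d\ge p/m^2$. Apply Lemma~\ref{lem:fluct} to constant multiples of the kernels
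\[
e^T(x-x')\;f^T\nabla a\{\Theta^T(x-x')\},
\]
with $e$ and $f$ in $1/4$-nets of the unit spheres. This gives $\|G^*\|\le C$ and
\[
\|G-G^*\|\le\Delta(h):=C\bar\eps+\ell^C\big(\sqrt{p/n}+\kappa h^{-d/2}\big).
\]
By \eqref{eq:cov}, we may also assume $\|\hat\Sigma^{-1}-I\|\le\Delta(h)$. The total failure probability over all steps is at most $n^{-5}$. Once $\tau$ is fixed, we choose $c$ and $L$ so that $\sigma\le\tau^2$ and $\Delta(h_*)\le\tau^2$. Then $\|G\|\le C$.

Since $V$ has a bounded density and $\int\|\nabla^ja\|\le Ch^{-j}$, we have $\|\nabla^j\Psi\|_\infty\le Ch^{-d-j}$ for $j=2,3$. Let $\Lambda=h^{d+2}\nabla^2\Psi(0)$. Lemma~\ref{lem:curv} gives $\nabla\Psi(0)=0$ and $0\preceq\Lambda\preceq CI$. Taking $r=h$ there also gives $\Lambda\succeq c_1I$ when $h\ge\sigma$.

Differentiate \eqref{eq:shift} in $\Omega$, expand $\nabla\Psi$ at zero, and use $\mathrm{Cov}(W-W')=2Q$ and the sub-Gaussian bound on third moments. This yields
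\[
\|hQG^*+2\Omega\Lambda\|\le Cx_t^2/h .
\]
The update satisfies
\[
Q\tilde\Theta=\Omega+\tau h\{QG+Q(\hat\Sigma^{-1}-I)G-\Omega\Theta^TG\}.
\]
Also $\Theta^T\hat\Sigma(\tilde\Theta-\Theta)=0$, so $\tilde\Theta^T\hat\Sigma\tilde\Theta\succeq I$, and normalization cannot increase $\|Q\tilde\Theta\|$. For small $\tau$ we conclude that
\begin{align}
x_{t+1}&\le(1-c_1\tau\mathbf 1\{h_t\ge\sigma\})x_t+C\tau\{x_t^2/h_t+h_tx_t+h_t\Delta(h_t)\},\label{eq:rec1}\\
x_{t+1}&\le x_t+C\tau h_t .\label{eq:rec2}
\end{align}
The constants here do not depend on $\tau$. The iterate $\Theta_t$ is regular whenever $x_t\le1/4$.

\emph{Scales above the noise.} Let $s=\max(\sigma,h_*)$, and let $t_1$ be the first time at which $h_t<s$. Then $\ell/\tau^2\le t_1\le T$. Put $y_t=x_t/h_t$, so that $y_0\le\tau$. If $t<t_1$ and $y_t\le\tau$, then \eqref{eq:rec1} and $h_t/h_{t+1}\le e^{\tau^2}$ give, for small $\tau$,
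\[
y_{t+1}\le(1-c_1\tau/2)y_t+C\tau\Delta(s)\le\tau .
\]
Iterating, $y_{t_1}\le n^{-1}+C\Delta(s)$. Hence $x_{t_1}\le Cs\Delta(s)$.

\emph{Scales below the noise.} If $t_1<T$, then $\sum_{t\ge t_1}h_t\le2\sigma/\tau^2\le2$. So \eqref{eq:rec2} keeps $x_t\le C\tau\le1/4$. Now fix $\tau$, and put
\[
E=s\Delta(s)+\sum_{t_1\le t<T}h_t\Delta(h_t).
\]
Suppose $x_u\le C_1E$ for $t_1\le u\le t$, and $h_t\ge C_2E$. Summing a geometric series gives $\sum_{u=t_1}^tx_u/h_u\le CC_1/C_2$, which is at most $1$ if $C_2/C_1$ is large. Then \eqref{eq:rec1} and the discrete Gr\"onwall inequality give $x_{t+1}\le C'E$, with $C'$ independent of $C_1$ and $C_2$.

Choose $C_1\ge C'$ with $x_{t_1}\le C_1E$, and then choose $C_2$. By induction, $x_t\le C_1E$ until $h_t$ falls below $C_2E$. By \eqref{eq:rec2}, all later steps together add at most $CE$. Thus $\dist(\Theta_T,\beta)\le2x_T\le CE$.

Finally,
\[
E\le Cs\bar\eps+\ell^C\Big(s\sqrt{p/n}+\kappa\max_{h_*\le h\le s}h^{1-d/2}\Big).
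\]
Substitute \eqref{eq:hstar}, and use $s\le\sigma+h_*$ and $\bar\eps\le C\ell\zeta$, to obtain the stated bound.
\end{proof}

\section{Minimax Optimality}

For $d=1$, Theorem~\ref{thm:max} with $\alpha=1/2$ and response $\arctan Y$ supplies the start required by Theorem~\ref{thm:alg}. For general $d$ we use a minimum distance estimator in the manner of \cite{DL}. It is not claimed to be computationally efficient.

\begin{proposition}\label{prop:start}
For each $\theta>0$ there is $c=c(K,d,\theta)>0$ with the following property. Under (A1)--(A3) with $\max\{\sigma,\eps,(p+\ell)/n\}\le c$, some estimator has error at most $\theta$ with probability at least $1-n^{-10}$.
\end{proposition}

\begin{proof}
Replace the responses by their arctangents and enlarge $K$. For a law of $(X,Y)$, let $\Phi(t,s)$ be its characteristic function. Let $D_R$ be the supremum distance between characteristic functions on $|t|,|s|\le R$. We claim that, for some $R$ independent of $p$, any two clean models with $\sigma\le1/R$ and $D_R\le1/R$ have subspaces within distance $\theta$.

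Otherwise, take counterexamples with $R\to\infty$. Project the predictor onto the sum of the two subspaces, which has dimension at most $2d$. Along a subsequence, both laws converge to the same limit. This limit satisfies (A1) for two distinct $d$-dimensional subspaces $S_1$ and $S_2$, with projections $P_1$ and $P_2$.

For $t_0\in S_0=S_1\cap S_2$ and $t_1\perp S_0$, applying the two factorizations alternately gives
\[
\Phi(t_0+t_1,s)=\Phi\{t_0+(P_2P_1)^jt_1,s\}\,\chi_j(t_1),
\]
where $\chi_j$ does not depend on $(t_0,s)$. We have $(P_2P_1)^jt_1\to0$, and setting $(t_0,s)=0$ shows that $\chi_j(t_1)\to\Phi(t_1,0)$. So (A1) also holds for $S_0$. The conditional law of the response given $U$, the $S_1$-coordinate, is therefore constant along some direction of $S_1$.

Take the segments of (A2) in that direction. They stay bounded, by the density lower bound and $\E|U|^2=d$. Along a further subsequence, the segments and links converge. By the portmanteau theorem and the density bounds, the limit satisfies $P\{Y=g(u)\mid U=u\}\ge K^{-3}$ for almost every $u$ near the limiting segment. On almost every nearby parallel segment, the continuous function $g$ thus takes finitely many values outside a null set, and so is constant. This contradicts the endpoint condition and proves the claim.

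By symmetrization, contraction and bounded differences, the empirical law is within $2\eps+CR\sqrt{(p+\ell)/n}$ of the clean law in $D_R$, with the stated probability. For small $c$ this is less than $1/(2R)$. From a countable $D_R$-dense set of clean models with $\sigma\le1/R$, choose the first within $1/(2R)$ of the empirical law, and return its subspace.
\end{proof}

\begin{theorem}\label{thm:minimax}
Fix $d$, and let $K$ be sufficiently large. If $\sigma,\eps\le c$ and $d<p\le n/\ell^C$, then
\[
\ell^{-C}\mathcal R\le\inf_{\hat\Theta}\ \sup\big\{\E\dist^2(\hat\Theta,\beta)\big\}^{1/2}\le\ell^C\mathcal R,
\]
where the supremum is over all models satisfying (A1)--(A3). The lower bound holds already for standard normal predictors with only the responses contaminated.
\end{theorem}

The lower bound uses a random link that looks like noise except at close pairs of observations. Close pairs play a similar role in semiparametric lower bounds \cite{Robins}.

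\begin{proof}
The upper bound follows from Proposition~\ref{prop:start}, applied to batch $0$, and Theorem~\ref{thm:alg}. The failure probabilities are negligible because $\mathcal R\ge n^{-2}$.

For the lower bound, we treat the terms of $\mathcal R$ separately. Terms below $n^{-2}$ may be ignored, and the class with noise level $\sigma$ contains the class with noise level zero.

Write $X=(U,W)\sim N(0,I_p)$, now in fixed coordinates, with $W\in\R^q$ and $q=p-d\asymp p$. For $w\in\R^q$, let the index be $V=U+(w^TW)e_1$. For $|w|,|w'|\le1$, the corresponding subspaces are at least $c|w-w'|$ apart. So it suffices to bound the risk of estimators of $w$ with values in the unit ball. Let $g_0(u)=(1+|u|^2)^{1/2}$, and let $N$ denote independent standard normal noise.

For the term $\sigma\eps$, compare $w=0$ with $|w|=c\sigma\eps$ in the model $Y^*=g_0(V)+\sigma N$. The two laws have the same predictor marginal and are within $\eps$ in total variation. One is thus a contamination of the other, which gives the bound.

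\emph{A prior.} For each remaining term, let $\delta$ be that term divided by $\ell^6$, and take $w\sim N(0,\delta^2I_q/q)$. Fix a smooth function $\psi$ equal to $1$ on $[-1,1]^d$ and to $0$ outside $[-2,2]^d$. Put $s_0=\ell^2\delta$. For a top scale $h$ chosen below, let
\[
g(u)=g_0(u)+\ell^{-2}\sum_s\ \sum_{k\in\mathbb Z^d,\ |sk|\le n}s\,\gamma_{s,k}\,\psi(u/s-k).
\]
Here $s$ runs over the scales $h,h/2,\dots$ that are at least $s_0$, and the $\gamma_{s,k}$ are independent standard normals. Outside an event of probability $n^{-20}$,
\begin{equation}\label{eq:good}
|w|\le C\delta\sqrt\ell,\quad \max|\gamma_{s,k}|\le C\sqrt\ell,\quad \max_i|w^TW_i|\le s_0/2,\quad \max_i|U_i|\le n/2 .
\end{equation}
Then $g-g_0$ and its gradient are uniformly $o(1)$, so $Y^*=g(V)+\sigma N$ satisfies the assumptions. Changing the experiment on an event of probability $O(n^{-20})$ changes the Bayes squared error by $o(\delta^2)$.

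Let $s_i$ be the largest scale not exceeding $\frac14\min_{j\ne i}|U_i-U_j|_\infty$, with $s_i=0$ if there is none. If $s_i>0$, consider the bump of scale $s_i$ whose center is nearest to $U_i$. On \eqref{eq:good}, it equals $1$ at $U_i$ and $V_i$, and it vanishes at all other $U_j$ and $V_j$. Call its coefficient $\gamma_i$ private. Reveal to the statistician the function $g^\circ$ obtained by deleting all private bumps. Then
\begin{equation}\label{eq:reduced}
Y_i^*=g^\circ(V_i)+\ell^{-2}s_i\gamma_i+\sigma N_i .
\end{equation}
Given the predictors, $g^\circ$ and $w$, the private coefficients are independent standard normals. We may take \eqref{eq:reduced} as the model for all $w$.

The expected number of $i$ with $s_i=s$ is at most $Cn^2s^d$ for $0<s<h$. The same bound holds for $s=h$ when $h=n^{-1/d}$. The expected number with $s_i=0$ is at most $Cn^2s_0^d$. When $\sigma=0$, we also reveal $w^TW_i$ for those $i$ with $s_i=0$. In the noiseless cases below, $s_0\le\kappa^{2/d}/\ell^4$. So with probability tending to one, the unrevealed component of $w$ has dimension $q'\ge q/2$, and it keeps its normal prior.

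For the prior $N(0,v^2I_{q'})$, the van Trees inequality \cite{GL} bounds the Bayes squared error below by $q'^2/(J+q'/v^2)$, where $J$ is the prior mean of the trace of the Fisher information. In \eqref{eq:reduced}, observation $i$ contributes at most $C|W_i|^2/(\sigma^2+\ell^{-4}s_i^2)$ to that trace. Put
\[
\mathcal I=\E\sum_i(\sigma^2+\ell^{-4}s_i^2)^{-1},
\]
omitting the $i$ for which $w^TW_i$ was revealed. By Markov's inequality, $J\le Cq\mathcal I$ with probability at least $1/2$. Therefore the Bayes squared error is at least $c\delta^2$ whenever
\begin{equation}\label{eq:info}
\mathcal I\le Cp/\delta^2 .
\end{equation}

\emph{Terms that need no contamination.} In each of the following cases, summing over scales verifies \eqref{eq:info}.
\begin{itemize}
\item For $\sigma\sqrt{p/n}$, use no bumps. Then $\mathcal I=n/\sigma^2$.
\item For $d=1$ and the term $\kappa^2$, take $\sigma=0$ and $h=1/n$. Then $\mathcal I\le C\ell^4n^2/s_0$.
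\item For $d=1$, the term $\sqrt\sigma\kappa$ matters only if $\kappa^2\le\sigma\le1/n$. Take $h=1/n$. Then $s_0\le\sigma$ and $\mathcal I\le C\ell^2n^2/\sigma$.
\item For $d\ge2$ and the term $n^{-1/d}\sqrt{p/n}$, take $\sigma=0$ and $h=n^{-1/d}$. Then $\mathcal I\le C\ell^5n/h^2$.
\end{itemize}
The last term has the order of $\rho$ if $d=2$ or $\eps\le\sqrt{p/n}$.

\emph{The remaining term.} Let $d\ge3$, $\eps>\sqrt{p/n}$ and $\sigma=0$. Take $h=(\kappa/\eps)^{2/d}$, so that $\rho\asymp\eps h$, and let $\delta=\eps h/\ell^6$. We use contamination to make the observations with $s_i=h$ uninformative.

Put $b=\ell^{-2}h$ and $f(t)=e^{-|t|/\ell}/(2\ell)$, and let $\phi$ be the standard normal density. Toss a fair coin for each observation. On heads, set $Y=Y^*=g(V)$. On tails, set $Y^*=g(V)+bZ^*$, where $Z^*$ has density $f$. This clean model satisfies (A1) and (A2). The observed response on tails is $Y=g(U)+bZ$, where $Z$ has density
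\begin{equation}\label{eq:tails}
f(t)+\phi(t+\gamma)-\phi(t+\gamma-\chi(\mu)),\qquad \mu=\{g(V)-g(U)\}/b .
\end{equation}
Here $\gamma$ is the coefficient of the nearest bump of scale $h$ to $U$, clipped at $\pm\ell$. The function $\chi$ is smooth, $1$-Lipschitz, bounded by $2\ell^{-3/2}$, and equal to the identity on $[-\ell^{-3/2},\ell^{-3/2}]$.

The difference of the last two terms in \eqref{eq:tails} is at most $C\ell^{-3/2}e^{-|t+\gamma|}$ in absolute value. So \eqref{eq:tails} is a density, and it is at least $f/2$. Given $X$, the laws of $Y$ and $Y^*$ are within $C|\mu|$ in total variation. For parameters satisfying \eqref{eq:good}, $C\,\E|\mu|\le C|w|/b\le\eps$. Hence (A3) holds.

On \eqref{eq:good}, neither truncation is active, and $\mu_i=\{g^\circ(V_i)-g^\circ(U_i)\}/b$. If $s_i=h$, then $\gamma$ is the private coefficient. Average over it and over the coin. Apart from the negligible clipping, $\{Y_i-g^\circ(U_i)\}/b$ then has density
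\[
\tfrac12\phi(t-\mu_i)+\tfrac12\{(f*\phi)(t)+\phi(t)-\phi(t-\mu_i)\}.
\]
This does not depend on $w$, so these observations can be dropped.

If $s_i<h$, then $\gamma$ is not private, and we reveal it. Reveal also the coin and, on tails, the private coefficient. On heads we are in model \eqref{eq:reduced}. On tails $g(U_i)$ is known, and the Fisher information about $\mu_i$ is at most
\[
2\int\frac{\phi'(t+\gamma-\chi(\mu_i))^2}{f(t)}\,dt\le C\ell .
\]
The van Trees argument therefore applies with $\mathcal I$ replaced by
\[
C\sum_{s<h}\ell^4n^2s^{d-2}+C\ell\,n^2h^d/b^2\le C\ell^5n^2h^{d-2}=C\ell^5p/(\eps h)^2 .
\]
This satisfies \eqref{eq:info}, and the proof is complete.
\end{proof}

\section{Discussion}

A small exponent limits the effect of large responses, which was the motivation in \cite{HYZ}. It also sharpens the peak of the criterion at the true direction. In a noiseless single-index model this second effect changes the order of the bias once $\alpha$ falls below $1/2$. With a negative exponent and shrinking regularization, it gives the minimax rate under (A1)--(A3) for every fixed $d$, up to logarithms, without fitting the link.

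The results have several limitations. They require the independence condition (A1), and $\sigma$ and $\eps$ must lie below constants that depend on $K$ and $d$. Contamination acts on the sampling distribution and is not chosen after inspecting the sample. Condition (A3) excludes gross leverage points and point masses in the predictors. Theorem~\ref{thm:alg} needs a good start, and our general construction of one is not efficient. We make no claim about the global maximizer when $d\ge2$. For fixed $\alpha$, we have shown that the exponent of $\eps$ in Theorem~\ref{thm:max} is sharp, but not the exponents of $n$. The logarithmic factors have not been optimized, and the algorithm has not been tested numerically.

\end{document}
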